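# The Gain-Error Tolerance of Policy Iteration in Continuous-Time Mixed $\mathcal H_2/\mathcal H_\infty$ Control Has Worst-Case Order $1/h$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Molu showed that the outer loop of policy iteration for mixed $\mathcal H_2/\mathcal H_\infty$ control is input-to-state stable when its gain errors stay below a threshold $f(h)$, where $h$ bounds the initial cost gap. We determine how far this threshold can be raised, assuming positive definite weights and a feasible attenuation level $\gamma$. Every plant tolerates errors of size $c/(1+h)$. For controllable plants with independent inputs and sufficiently large $\gamma$, there is a dichotomy. If the disturbance enters through the control channel, one threshold serves all initial gains. Otherwise the best threshold has exact order $1/h$. On an explicit two-state plant, arbitrarily small errors that tend to zero drive the cost to infinity through feasible gains. Finally, if the initial gain has a fixed $\mathcal H_\infty$ margin, the worst-case tolerance of the first step has exact order $h^{-2/3}$.

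**Index Terms:** Robust control, $\mathcal H_\infty$ control, policy iteration, input-to-state stability, lower bounds.

## I. Introduction

Linear control problems have become standard tests for policy optimization. For mixed $\mathcal H_2/\mathcal H_\infty$ state feedback, exact policy iteration preserves the $\mathcal H_\infty$ constraint and converges globally [1], [2], and the cost has no spurious stationary points [3]. Updates computed from data are never exact, however. Their errors are usually treated as the input of a dynamical system and analyzed through input-to-state stability (ISS).

The closest results fall into three groups.

(i) For the linear quadratic regulator (LQR), Pang, Bian and Jiang [4] prove that policy iteration tolerates errors below a threshold that depends on the initial gain.

(ii) For the mixed design, Cui and Molu [1, Thm. 3] obtain a threshold $f(h)$ on each sublevel set of the cost, and Cui, Başar and Jiang [5] do so in discrete time. Neither determines its order in $h$.

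(iii) For LQR gradient, natural gradient and Gauss–Newton methods, a single threshold serves *all* initial gains. This holds for flows [6] and for iterations with suitable step sizes [7]. These two papers reserve the term small-disturbance ISS for this uniform property.

*We ask whether the dependence on $h$ in (ii) can be removed, as in (iii), and what its true order is when it cannot.*

**Contributions:** All results assume positive definite weights and a nonempty feasible set.

- Every plant tolerates errors of size $c/(1+h)$, with an ISS estimate that does not depend on $h$ (Theorem 1).
- For controllable plants with independent inputs and large $\gamma$, a uniform threshold exists if and only if the disturbance is matched. For *every* unmatched plant in this class, the order $1/h$ is exact (Theorems 2 and 3).
- On a two-state plant, vanishing errors cause divergence without loss of feasibility (Theorem 4). The example also shows that the error-bound constant $b(h)$ of [1, Lemma 5] has worst-case order $h^3$.
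- A fixed initial $\mathcal H_\infty$ margin does not restore a uniform threshold. It changes the worst-case exponent for the first step from $1$ to $2/3$ (Theorem 5).

Keel and Bhattacharyya [8] observed that optimal robust controllers can be fragile. Here the plant and its optimal controller are fixed, and the fragile controllers are iterates. We borrow the matching condition and the high-gain construction from sliding-mode control [9]. The saturating decrease in Lemma 2 has the form used in [6], [7].

**Notations:** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean, spectral, Frobenius, $L^2(0,\infty)$ and $\mathcal H_\infty$ norms. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the plant, its weights and $\gamma$.

**Paper Structure:** Section II recalls the game formulation. Section III proves the general bounds, and Section IV gives two examples. Lemmas are proved in the appendix.

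## II. The Outer Loop and Its Dynamic Game

Consider a plant $(A,B,D)$ with $n$ states, $m$ inputs, weights $Q,R$ and attenuation level $\gamma$. We rescale the input so that $R=I$, which changes gain errors by a fixed factor. We also rescale the disturbance by $\gamma$. With $G=D/\gamma$, the system is

$$\dot x=Ax+Bu+Gw,\qquad z=(Q^{1/2}x,\ u).\tag{1}$$

Under $u=-Kx$, write $A_K=A-BK$, $z=C_Kx$ and $T_K(s)=C_K(sI-A_K)^{-1}G$. The feasible set is

$$\mathcal K=\{K: A_K\text{ is Hurwitz},\ \|T_K\|_\infty<1\}.$$

Put $\Sigma=BB^\top-GG^\top$.

**Assumption 1.** Throughout, $Q\succ0$ and $\mathcal K\neq\emptyset$.

**Proposition 1** ([10, Cor. 13.24 and Ch. 16], [11, Ch. 4]).

1. A gain $K$ is feasible if and only if
$$A_K^\top P+PA_K+Q+K^\top K+PGG^\top P=0\tag{2}$$
has a solution $P_K\succ0$ for which $M_K=A_K+GG^\top P_K$ is Hurwitz. This solution is unique. Moreover, $x_0^\top P_Kx_0=\max_w(\|z\|_2^2-\|w\|_2^2)$, and the maximum is attained at $w=G^\top P_Kx$.
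2. The equation $A^\top P+PA+Q-P\Sigma P=0$ has a unique symmetric solution $P^\star$ for which $A^\star=A-\Sigma P^\star$ is Hurwitz. The gain $K^\star=B^\top P^\star$ is feasible, and $P_K\succeq P_{K^\star}=P^\star\succ0$ for all $K\in\mathcal K$.

For a given $K\in\mathcal K$, we abbreviate

$$P=P_K,\quad X=P-P^\star,\quad \xi=\|X\|,\quad L=G^\top P,$$
$$K'=B^\top P,\quad N=K-K',\quad A_P=A-\Sigma P.$$

Thus $K'$ is the exact update, $2N$ is the natural gradient, and $M_K=A_P-BN$. Equation (2) is equivalent to each of

$$A^\top P+PA+Q-P\Sigma P+N^\top N=0,\tag{3}$$
$$A^{\star\top}X+XA_P+N^\top N=0.\tag{4}$$

In particular, $\|N\|^2\le C\xi(1+\xi)$. Completing squares in (3) gives, along any real or complex solution of (1),

$$\tfrac{d}{dt}x^*Px+|z|^2-|w|^2=|u+K'x|^2-|w-Lx|^2-|Nx|^2.\tag{5}$$

The derivative vanishes on solutions proportional to $e^{i\omega t}$.

The inexact outer loop of [1] is

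$$K_{p+1}=B^\top P_{K_p}+\tilde K_{p+1},\qquad \varepsilon=\sup_p\|\tilde K_p\|.\tag{6}$$

All errors, including truncation of the inner loop, are collected in $\tilde K_p$. Let $\mathcal K_h=\{K\in\mathcal K:\operatorname{Tr}(P_K-P^\star)\le h\}$.

**Problem 1.** Let $f^\star(h)$ be the supremum of the error bounds under which every run of (6) from $\mathcal K_h$ stays feasible and has bounded cost. Find its order as $h\to\infty$.

Every valid ISS threshold $f(h)$ is at most $f^\star(h)$.

## III. Robustness of Policy Iteration to Gain Errors

### A. Outer Loop Feasibility and ISS for Every Plant

The matrix $A_P$ need not be Hurwitz. The first lemma bounds its square-integrable trajectories through the fixed Hurwitz matrix $A^\star$.

**Lemma 1 (Costate Estimate).** Let $K\in\mathcal K$. If $\dot x=A_Px+r$ with $x,r\in L^2$ and $x(0)=x_0$, then

$$\|x\|_2\le C|x_0|+C(1+\xi)(\|Nx\|_2+\|r\|_2),$$
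$$|Xx_0|^2\le C\xi(1+\xi)(\|Nx\|_2^2+\|r\|_2^2).$$

If vectors $x,r$ satisfy $i\omega x=A_Px+r$ with $\omega\in\mathbb R$, then

$$|x|+|Xx|\le C(1+\xi)(|Nx|+|r|).$$

**Lemma 2 (One Inexact Step).** There are $c_0,C_1>0$ and $c_1\in(0,\frac12]$ with the following property. If $K\in\mathcal K$ and $\|\tilde K\|\le c_0/(1+\xi)$, then $K_+=K'+\tilde K$ is feasible and

$$\|P_{K_+}-P^\star\|\le \xi-c_1\frac{\xi}{1+\xi}+C_1\|\tilde K\|^2.\tag{7}$$

**Theorem 1.** *There are $c,C>0$ and a $\mathcal{KL}$-function $\beta$, all independent of $h$, such that every run from $\mathcal K_h$ with $\varepsilon\le c/(1+h)$ stays feasible and satisfies*

$$\|P_{K_p}-P^\star\|\le\max\{\beta(\|P_{K_0}-P^\star\|,p),\ C\varepsilon^2\}.$$

*In particular, $f^\star(h)\ge c/(1+h)$.*

*Proof.* Choose $c\le c_0/2$ with $4C_1c^2\le c_1$. Define $\psi$ and $\bar\xi$ by

$$\psi(\xi)=\xi-\frac{c_1}{2}\frac{\xi}{1+\xi},\qquad \frac{\bar\xi}{1+\bar\xi}=\frac{2C_1\varepsilon^2}{c_1}.$$

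Then $\bar\xi\le4C_1\varepsilon^2/c_1\le1$. Lemma 2 applies whenever $\xi_p=\|P_{K_p}-P^\star\|\le\max\{h,1\}$.

The right side of (7) increases with $\xi$ and is at most $\psi(\xi)$ for $\xi\ge\bar\xi$. Hence $\xi_{p+1}\le\max\{\psi(\xi_p),\bar\xi\}$. Induction proves the claim, with $\beta(\cdot,p)$ the $p$-fold iterate of $\psi$. ∎

The argument in [1] uses compactness of $\mathcal K_h$. This can fail, because the cost can stay finite at the boundary of $\mathcal K$ [2], [3]. Theorem 1 does not need it.

**Corollary 1.** *Every $K\in\mathcal K_h$ satisfies $\|P_K-P^\star\|\le C(1+h)^3\|K-K'\|^2$.*

*Proof.* This is immediate if $\|N\|>c_0/(1+\xi)$. Otherwise apply (7) with $\tilde K=N$, so that $K_+=K$. ∎

### B. Robustness under Matched Disturbances

The disturbance is *matched* if $D=B\Theta$ for some matrix $\Theta$.

**Lemma 3 (Determinant Contraction).** Let $(A,B)$ be controllable, $D=B\Theta$ and $\gamma>\|\Theta\|$. There are $\varepsilon_0,h_0,c>0$ such that $K_+=K'+\tilde K$ is feasible whenever $K\in\mathcal K$ and $\|\tilde K\|\le\varepsilon_0$. If also $K\notin\mathcal K_{h_0}$, then $\det P_{K_+}\le(1-c)\det P_K$.

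**Theorem 2.** *Under the hypotheses of Lemma 3, there is $\varepsilon_1>0$ such that every run from $\mathcal K$ with $\varepsilon\le\varepsilon_1$ stays feasible and satisfies $\limsup_p\|P_{K_p}-P^\star\|\le C\varepsilon^2$. Hence $\inf_hf^\star(h)>0$.*

*Proof.* Since $\det P_K\ge\det P^\star>0$, Lemma 3 forces the run into $\mathcal K_{h_0}$ after finitely many feasible steps. Theorem 1 applies from then on if $\varepsilon_1\le\min\{\varepsilon_0,c/(1+h_0)\}$. ∎

### C. Fragility under Unmatched Disturbances

Let $d(K)$ be the spectral-norm distance from $K$ to the complement of $\mathcal K$. Then $f^\star(h)\le d(K')$ for every $K\in\mathcal K_h$. Call a real triple $(x,u,w)$ a *steady state* if $Ax+Bu+Gw=0$.

**Lemma 4 (Infeasibility Certificate).** If a steady state has $x\ne0$ and $|z|\ge|w|$, then $d(K)\le|u+Kx|/|x|$ for every gain $K$.

We will construct a high gain that nearly saturates the constraint at zero frequency. Policy improvement barely changes its action on the critical steady state.

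Suppose that $(A,B)$ is controllable, $B$ has full column rank, and the disturbance is unmatched. After a fixed change of coordinates, which affects only constants,

$$B=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad \dot x_1=A_{11}x_1+A_{12}x_2+\gamma^{-1}D_1w,\qquad D_1\ne0.$$

**Lemma 5 (Nearly Critical High Gains).** There is $\gamma_0$ such that the following holds for each $\gamma\ge\gamma_0$ and all large $k$. There are $\tau\in[c,1]$ and $\Gamma=[F\ \ I_m]$ with $\|F\|\le C$, for which $K=\Gamma A+k\Gamma$ and $H=A_{11}-A_{12}F$ satisfy:

1. $\|H^{-1}\|\le C$, and $A_K$ has a basis of real unit eigenvectors with condition number at most $C$. Of these, $m$ have eigenvalue $-k$. The others lie in $\ker\Gamma$ and have eigenvalues at most $-\tau$.
2. $\|T_K\|_\infty^2=1-k^{-2}$, and $\|T_K(i\omega)\|^2\le2/3$ for $|\omega|\ge\tau$.
3. Some steady state has $u=-Kx$, $|w|=1$, $|z|^2=1-k^{-2}$ and $|x|\ge c$.

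**Lemma 6 (Cost of These Gains).** The gains of Lemma 5 satisfy $\|P_K\|\le Ck$.

**Theorem 3.** *Let $(A,B)$ be controllable, let $B$ have full column rank, and let the disturbance be unmatched. Fix $\gamma\ge\gamma_0$. For all large $h$, some $K\in\mathcal K_h$ satisfies*

$$d\big(K-\Lambda(K-K')\big)\le \frac{C(1+\|\Lambda\|)}{h}\qquad\text{for all }\Lambda\in\mathbb R^{m\times m}.\tag{8}$$

*Consequently, $c/h\le f^\star(h)\le C/h$ for all large $h$.*

*Proof.* Take $K$ and $(x,u,w)$ from Lemma 5 with $k=ch$. By Lemma 6, $K\in\mathcal K_h$ if $c$ is small. Since $|z|\le1$, both $x$ and $Kx$ are bounded. Identity (5) gives $|w-Lx|=1/k$.

We first show that $|Nx|\le C/k$. Rewrite (3) as $A^\top P+PM_K+Q+K^\top N=0$. Since $M_Kx=-G(w-Lx)$,

$$A^\top Px+K^\top Nx=-Qx+PG(w-Lx).\tag{9}$$

The right side is bounded by Lemma 6.

For a unit vector $a\in\mathbb R^m$, set $y_1=-H^{-1}A_{12}a$ and $y=(y_1,\ a-Fy_1)$. Then $\Gamma y=a$, and the first block of $Ay$ vanishes. Thus $Ay=Bg$ and $Ky=g+ka$, with $|y|+|g|\le C$. Multiplying the left side of (9) by $y^\top$ gives

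$$g^\top(Kx-Nx)+(g+ka)^\top Nx=g^\top Kx+k\,a^\top Nx.$$

This is bounded uniformly in $a$, so $|Nx|\le C/k$.

Next, let $(x^\circ,u^\circ,w)$ be the steady state of $K^\star$ for the same $w$. Its output has norm at most $\|T_{K^\star}\|_\infty<1$. Define

$$(\hat x,\hat u)=(1+t)(x,u)-t(x^\circ,u^\circ).$$

Then $(\hat x,\hat u,w)$ is a steady state. For $t=C/k^2$ and large $k$, it has $|\hat x|\ge c$ and

$$|\hat z|\ge|z|+t\big(|z|-\|T_{K^\star}\|_\infty\big)\ge1.$$

Since $u+Kx=0$ and $\|K\|+\|N\|\le Ck$,

$$|\hat u+(K-\Lambda N)\hat x|\le\|\Lambda\||Nx|+Ctk(1+\|\Lambda\|)\le C(1+\|\Lambda\|)/k.$$

Lemma 4 gives (8). Taking $\Lambda=I$ bounds $f^\star$ from above, and Theorem 1 bounds it from below. ∎

**Remark 1.** By (8), neither damping nor a bounded left preconditioner improves the order of tolerance to additive gain errors. Theorems 2 and 3 give the dichotomy stated in the abstract. The humanoid model of [1] is unmatched, since it has two inputs and $\operatorname{rank}D=3$. We have not computed its $\gamma_0$.

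**Remark 2.** Theorem 3 needs a restriction on $\gamma$. If $\Sigma\prec0$, then (4) gives $c\xi^2\le C\xi$. The cost is then bounded on $\mathcal K$, and Theorem 1 yields a uniform threshold. This occurs for the controllable, unmatched plant $A=\left[\begin{smallmatrix}-a&1\\0&-a\end{smallmatrix}\right]$, $B=e_2$, $D=Q=I$, with $\gamma=1/2$ and $a$ large.

## IV. Explicit Examples

### A. Divergence under Vanishing Errors

A feasibility test would detect the failure in Theorem 3. The next failure passes that test at every step.

**Theorem 4.** *Let $R=\gamma=1$ and*

$$A=\begin{bmatrix}-1&-2\\-1&-3\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad D=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=\begin{bmatrix}4&2\\2&8\end{bmatrix}.$$

1. *For every $h>0$, some feasible $K$ has $\operatorname{Tr}(P_K-P^\star)=h$ and $\|K-K'\|\le3/(2h)$. It is a fixed point of (6) under the constant error $K-K'$.*
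2. *For every $p_0\ge2$, some run stays feasible and satisfies, for all $p\ge0$,*

$$\|\tilde K_{p+1}\|\le\frac{5}{4\sqrt{p+p_0}},\qquad \operatorname{Tr}(P_{K_p}-P^\star)\ge\frac32\sqrt{p+p_0}-2.$$

*Proof.* Here $P^\star=2I$ and $A^\star=\left[\begin{smallmatrix}-1&0\\1&-1\end{smallmatrix}\right]$. For $X=\left[\begin{smallmatrix}a&y\\y&b\end{smallmatrix}\right]$, equation (4) reads

$$N^\top N=\begin{bmatrix}2a(1-y)-2y-y^2&2y-y^2-b(1+a+y)\\2y-y^2-b(1+a+y)&2b(1-y)-b^2\end{bmatrix}.$$

For $t\in(0,1)$, it is solved by $N=[0\ \ \nu]$ and

$$y=1-t,\quad a=\frac3{2t}-2+\frac t2,\quad b=\frac{2t(1-t^2)}{3-t^2},\quad \nu=\sqrt{b(2t-b)}.$$

These values satisfy $a>0$ and $0<b<\nu<t$. Hence $P=2I+X$ is positive definite, and it solves (2) for $K(t)=[\,2+a\ \ \ y+\nu\,]$. The matrix

$$A_{K(t)}+DD^\top P=\begin{bmatrix}-t&b-\nu\\1+a+y&b-t\end{bmatrix}$$

has negative trace and positive determinant. By Proposition 1, $K(t)$ is feasible and $P_{K(t)}=P$.

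The gap $a+b$ takes every positive value as $t$ ranges over $(0,1)$, and it is less than $3/(2t)$. Since $\nu<t$, the first claim follows.

For the second, take $K_p=K(t_p)$ with $t_p=(p+p_0)^{-1/2}$. The required error is

$$\tilde K_{p+1}=[\,a(t_{p+1})-a(t_p)\ \ \ \ t_p-t_{p+1}+\nu(t_{p+1})\,].$$

Since $t_{p+1}^{-1}-t_p^{-1}\le t_p/2$, its entries lie in $[0,3t_p/4]$ and $[0,t_p]$. The gap is at least $a(t_p)\ge 3/(2t_p)-2$. ∎

The first claim shows that the power $h^3$ in Corollary 1 is optimal. It also shows that no increasing positive function of the cost gap bounds the norm of the natural gradient from below. An arbitrarily small error in the search direction can therefore stop a natural gradient or Gauss–Newton method at arbitrarily high cost, whatever its step size. So the LQR guarantees of [6], [7] for these two methods do not extend to all mixed designs.

### B. Initial Gains with a Fixed $\mathcal H_\infty$ Margin

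The initial gains of Theorem 3 are nearly critical. The next theorem shows that one exact step can also produce a fragile gain from an initial gain with very small $\mathcal H_\infty$ norm.

**Theorem 5.** *Fix $\theta\in(0,1)$, and allow constants to depend on $\theta$.*

1. *For every plant, each $K\in\mathcal K_h$ with $\|T_K\|_\infty\le\theta$ satisfies $d(K')\ge c(1+h)^{-2/3}$.*
2. *There is a plant with five states, two inputs and $\|T_{K^\star}\|_\infty\le\theta$ on which, for all large $h$, some $K\in\mathcal K_h$ has $\|T_K\|_\infty\le\theta$ and $d(K')\le Ch^{-2/3}$.*

*Proof of 1.* Suppose that $K'+\tilde K\notin\mathcal K$. We may assume that $\varepsilon=\|\tilde K\|$ is below a small constant. By (5) with $w=0$, this gain is stabilizing. It therefore has a response at some frequency $\omega$ with $|x|=1$ and $|z|\ge|w|$.

Identity (5) gives $|Nx|^2+|w-Lx|^2\le\varepsilon^2$. Apply Lemma 1 with $r=-B\tilde Kx+G(w-Lx)$ to obtain

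$$x^*Px\le C(|x|+|Xx|)\le C(1+h)\varepsilon.$$

Fix $\vartheta\in(\theta,1)$, and let $\bar P$ be the stabilizing solution of (2) for $K$ with $G$ replaced by $G/\vartheta$. If $z_0$ is the undisturbed output from $x_0$, then

$$x_0^\top\bar Px_0\le\sup_{t\ge0}\big[(\|z_0\|_2+\theta t)^2-\vartheta^2t^2\big]\le C\|z_0\|_2^2\le Cx_0^\top Px_0.$$

Our frequency response satisfies $i\omega x=A_Kx+B\rho+Gw$, where $\rho=(N-\tilde K)x$ has norm at most $2\varepsilon$. The Riccati equation for $\bar P$ thus gives

$$|C_Kx|^2-\vartheta^2|w|^2\le2|x^*\bar PB\rho|\le C(x^*Px)^{1/2}\|P\|^{1/2}\varepsilon\le C(1+h)\varepsilon^{3/2}.$$

Since $|w|\le|z|\le|C_Kx|+2\varepsilon$ and $|C_Kx|^2\ge\lambda_{\min}(Q)$, the left side is at least a positive constant. Hence $\varepsilon\ge c(1+h)^{-2/3}$.

*Proof of 2.* Take $\gamma=1$ and

$$A^\star=\operatorname{diag}(J,J,-1),\quad J=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad B=[e_2\ \ e_5],\quad D=e_4.$$

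Let $S$ solve $A^{\star\top}S+SA^\star=-I$. For small $\mu>0$, put

$$A=A^\star+\mu\Sigma S,\qquad Q=\mu I-\mu^2S\Sigma S\succ0.$$

Then $P^\star=\mu S$. In the variables $\tilde u=u+K^\star x$ and $\tilde w=w-D^\top P^\star x$, we have

$$\dot x=A^\star x+B\tilde u+D\tilde w,\qquad \tfrac d{dt}x^*P^\star x+|z|^2-|w|^2=|\tilde u|^2-|\tilde w|^2.\tag{10}$$

Fix $a\ge5$. For large $k$, define

$$b=(k-1)^2-a^2,\quad \kappa=\frac{2k-1-a}{b},\quad \ell=\frac{1+\kappa}{a^2},\quad g=\sqrt{2a\ell-\kappa^2},$$

$$y_1=\frac{bx_1+(2k-1)x_3+kx_4}{k^2},\qquad y_2=\frac{b(x_1+kx_2)-(k-1)^2x_3}{k^2}.$$

Differentiation gives

$$k\dot y_1=-y_1+y_2+\tilde w,\qquad k\dot y_2=-(k-1)^2y_1-(2k-1)y_2+b\tilde u_1.$$

Let $K$ be the gain for which $\tilde u=(y_1+\kappa y_2,\ gy_2)$. Then $k\dot y_2=-a^2y_1-ay_2$. Define $X\succeq0$ by $x^\top Xx=k(y_1^2+\ell y_2^2)$. Along the closed loop,

$$\tfrac d{dt}x^*Xx+|\tilde u|^2-|\tilde w|^2=-|\tilde w-y_1|^2.\tag{11}$$

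By (10) and (11), $P^\star+X$ solves (2), with maximizing disturbance $\tilde w=y_1$. Under that disturbance, $k\dot y=\left[\begin{smallmatrix}0&1\\-a^2&-a\end{smallmatrix}\right]y$ is stable. On the invariant subspace $y=0$, the dynamics agree with those of $A^\star$. Hence $K$ is feasible, $P_K=P^\star+X$, and $\operatorname{Tr}X\le Ck^3$.

At frequency $\omega/k$, we have $\tilde w-y_1=\chi\tilde w/(\chi+a+i\omega)$, where $\chi=a^2-\omega^2+ia\omega$. Since $|\chi|^2\ge\max\{3a^4/4,\ a^2\omega^2\}$, identity (11) gives

$$\frac{|\tilde u|^2}{|\tilde w|^2}=\frac{2a^3+a^2+\omega^2}{|\chi|^2+2a^3+a^2+\omega^2}\le\frac5a.$$

Equation (10) now yields, with absolute constants,

$$|x|\le C|\tilde w|,\qquad |w-\tilde w|\le C\mu|\tilde w|,\qquad |z|^2\le(5/a+C\mu)|\tilde w|^2.$$

Choose $a$ large and $\mu$ small, independently of $k$. Then $\|T_K\|_\infty\le\theta$. The same estimate with $\tilde u=0$ covers $K^\star$.

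Finally, consider the steady state $x=(1,0,1,0,0)$, $\tilde u=(1,0)$, $\tilde w=1$. It has $|z|=|w|$ by (10), and $y_2=-a^2/k^2$. Therefore

$$u+K'x=\tilde u+B^\top Xx=(1+b\ell y_2,\ 0)=\Big(\frac{a^2+a}{k^2},\ 0\Big).$$

Apply Lemma 4 with $k=ch^{1/3}$. ∎

**Remark 3.** Theorem 5 is sharp for the first step only. For an entire run that starts with a fixed margin, our results place the worst-case tolerance between the orders $h^{-1}$ and $h^{-2/3}$. We leave that gap open.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Put $\lambda=Xx$. By (4),

$$\dot x=A^\star x-\Sigma\lambda+r,\qquad \dot\lambda=-A^{\star\top}\lambda-N^\top Nx+Xr.$$

Since $\lambda\in L^2$ and $A^\star$ is Hurwitz,

$$\lambda(t)=\int_t^\infty e^{A^{\star\top}(t'-t)}(N^\top Nx-Xr)(t')\,dt'.$$

The Cauchy–Schwarz and Young inequalities give

$$|\lambda(0)|+\|\lambda\|_2\le C(\|N\|\|Nx\|_2+\xi\|r\|_2),$$
$$\|x\|_2\le C(|x_0|+\|\lambda\|_2+\|r\|_2).$$

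Now use $\|N\|^2\le C\xi(1+\xi)$. For the last claim, replace $d/dt$ by $i\omega$ in the two equations, and use $\sup_\omega\|(i\omega I-A^\star)^{-1}\|<\infty$. ∎

**Proof of Lemma 2.** Write $\varepsilon=\|\tilde K\|$. Identity (5) with $w=0$ gives

$$A_{K_+}^\top P+PA_{K_+}\preceq-Q+\varepsilon^2I.$$

So $K_+$ is stabilizing whenever $\varepsilon^2<\lambda_{\min}(Q)$. Its trajectories satisfy $\dot x=A_Px+r$, with $r=-B\tilde Kx+G(w-Lx)$.

Take a frequency response with $w\neq0$, and put $\eta^2=|Nx|^2+|w-Lx|^2$. By (5),

$$|w|^2-|z|^2=\eta^2-|\tilde Kx|^2.\tag{A.1}$$

Lemma 1 gives $|x|\le C(1+\xi)(\eta+\varepsilon|x|)$. For small $c_0$, it follows that $|x|\le C(1+\xi)\eta$ and $\varepsilon^2|x|^2\le\eta^2/2$. Also $\eta>0$, since $\eta=0$ would force $x=0$ and then $w=0$. Thus $|z|<|w|$ at every frequency. As $T_{K_+}$ is strictly proper, $K_+$ is feasible.

Put $\Delta=P-P_{K_+}$. Consider the trajectory from $x_0$ with $w=G^\top P_{K_+}x$, and now let $\eta^2=\|Nx\|_2^2+\|w-Lx\|_2^2$. Integrating (5) gives

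$$x_0^\top\Delta x_0=\eta^2-\|\tilde Kx\|_2^2.\tag{A.2}$$

For small $c_0$, the first two estimates of Lemma 1 give, in turn,

$$\varepsilon^2\|x\|_2^2\le\tfrac12\eta^2+C\varepsilon^2|x_0|^2,\qquad |Xx_0|^2\le C\xi(1+\xi)(\eta^2+\varepsilon^2|x_0|^2).$$

If $\xi=0$, the first of these and (A.2) prove (7). Otherwise they yield, for some $c_1\le\frac12$,

$$0\preceq P_{K_+}-P^\star\preceq X-\frac{c_1X^2}{\xi(1+\xi)}+C_1\varepsilon^2I.$$

The function $t\mapsto t-c_1t^2/(\xi(1+\xi))$ increases on $[0,\xi]$, which proves (7). ∎

**Proof of Lemma 3.** Put $\mu=1-\|\Theta\|^2/\gamma^2>0$, so that $\mu BB^\top\preceq\Sigma\preceq BB^\top$. In the preceding proof we now have $r=B\rho$, where $\rho=-\tilde Kx+\gamma^{-1}\Theta(w-Lx)$. By (3),

$$\tfrac d{dt}x^*Px\le-x^*Qx-\mu|B^\top Px|^2+2|\rho||B^\top Px|\le-x^*Qx+|\rho|^2/\mu.$$

So frequency responses satisfy $|x|\le C|\rho|$, and $L^2$ trajectories satisfy $\|x\|_2^2\le C(x_0^\top Px_0+\|\rho\|_2^2)$. Use these bounds in (A.1) and (A.2) in place of Lemma 1. For $\varepsilon$ below a constant independent of $K$, they give

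$$K_+\in\mathcal K,\qquad \Delta\succeq-C\varepsilon^2P.\tag{A.3}$$

Let hats denote matrices in the state coordinates $P^{1/2}x$. Thus $\hat A=P^{1/2}AP^{-1/2}$, $\hat B=P^{1/2}B$, $\hat N=NP^{-1/2}$ and $\hat\Delta=P^{-1/2}\Delta P^{-1/2}$. Equation (3) becomes

$$\hat A+\hat A^\top+\hat Q+\hat N^\top\hat N=\hat\Sigma.$$

Here $\|\hat Q\|\le C$, because $P\succeq P^\star$. Put $b=\|\hat B\|_F^2$. Taking traces gives

$$\mu b-C\le\|\hat N\|_F^2\le b+C.$$

Hence $\|\hat A+\hat A^\top\|_F\le C(1+b)$. The identity $\|\hat A+\hat A^\top\|_F^2=2\|\hat A\|_F^2+2\operatorname{Tr}(A^2)$ then gives $\|\hat A\|\le C(1+b)$. Since $P^{1/2}A^jB=\hat A^j\hat B$, controllability implies $\|P\|\le C(1+b)^{2n-1}$. So $b$ exceeds any prescribed constant outside $\mathcal K_{h_0}$, if $h_0$ is large.

The Lyapunov form of (A.2) is

$$M_{K_+}^\top\Delta+\Delta M_{K_+}+N^\top N+\Delta GG^\top\Delta=\tilde K^\top\tilde K.$$

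By (A.3), $0\prec\hat P_{K_+}\preceq2I$ for small $\varepsilon$, so $\|\hat M_{K_+}\|\le C(1+b)$. Therefore

$$\mu b-C\le\|\hat N\|_F^2\le C(1+b)\|\hat\Delta\|+C\varepsilon^2.$$

For large $b$, this gives $\|\hat\Delta\|\ge c_2$, where $c_2>0$ is independent of $K$ and of small $\varepsilon$. By (A.3), after decreasing $\varepsilon_0$, the largest eigenvalue of $\hat\Delta$ is at least $c_2$, and

$$\frac{\det P_{K_+}}{\det P}=\det(I-\hat\Delta)\le(1-c_2)(1+C\varepsilon^2)^{n-1}\le1-\frac{c_2}2.\qquad∎$$

**Proof of Lemma 4.** The gain $\hat K=K-(u+Kx)x^\top/|x|^2$ satisfies $u=-\hat Kx$. If it were feasible, we would have $0\ne z=T_{\hat K}(0)w$, and hence $|z|<|w|$. ∎

**Proof of Lemma 5.** Until $\gamma$ is fixed below, constants are independent of $\gamma$.

The pair $(A_{11},A_{12})$ is controllable. Heymann's lemma [12] provides $\bar F$ and a vector $g$ for which the single-input pair $(A_{11}-A_{12}\bar F,\ A_{12}g)$ is controllable. In its controller canonical coordinates, assign the characteristic polynomial $(s+\tau)\pi(s)$. Here $\tau\in[0,1]$, and $\pi$ is monic with distinct real roots below $-2$. This defines $F$ and $H$ as affine functions of $\tau$.

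The coefficient vector $v$ of $\pi$ satisfies $v^\top H=-\tau v^\top$. The admissible vectors $v$ form an open subset of the hyperplane with last coordinate $1$, so they span $\mathbb R^{n-m}$. We may therefore fix $\pi$ with $v^\top D_1\ne0$. The eigenvalues of $H$ are simple for all $\tau\in[0,1]$, so its eigenbases are uniformly well conditioned.

With $\sigma=\Gamma x$, the closed loop is

$$\dot x_1=Hx_1+A_{12}\sigma+\gamma^{-1}D_1w,\qquad \dot\sigma=-k\sigma+\gamma^{-1}\Gamma Dw,\qquad u=-\Gamma Ax-k\sigma.$$

In the coordinates $(x_1,\sigma)$, its eigenvectors are those of $H$, with $\sigma=0$, and the vectors $(-(kI+H)^{-1}A_{12}e_j,\ e_j)$. For large $k$, they form a uniformly well-conditioned basis.

Separating the pole at $-\tau$ gives

$$\gamma T_K(s)=\frac{Z}{s+\tau}+V(s),\qquad Z=z_\tau\,v^\top\Big(D_1+\frac{A_{12}\Gamma D}{k-\tau}\Big).$$

Here $z_\tau$ is the output at the eigenvector for $-\tau$, normalized by $v^\top x_1=1$. Since $Q\succ0$, the matrix $Z$ has rank one and $c\le\|Z\|\le C$ for large $k$. The function $V$ and its first two derivatives are bounded on the imaginary axis, uniformly in $\tau$ and large $k$. Indeed, its poles lie below $-2$, and its only unbounded coefficient occurs in the factor $k/(s+k)$.

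Consider the even function

$$\phi(\nu)=\|\tau\gamma T_K(i\tau\nu)\|^2=\Big\|\frac{Z}{1+i\nu}+\tau V(i\tau\nu)\Big\|^2.$$

It differs from $\|Z\|^2/(1+\nu^2)$ by $O(\tau)$, uniformly on $\mathbb R$. On $[-\frac12,\frac12]$, the same holds for the first two derivatives, because the top singular value is simple with a uniform gap. The second derivative of $1/(1+\nu^2)$ is strictly negative on this interval. So for $\tau$ at most some $\tau_0\in(0,1]$, the function $\phi$ is concave there and has its global maximum at $0$. After decreasing $\tau_0$, we obtain for $0<\tau\le\tau_0$

$$\frac c{\gamma\tau}\le\|T_K\|_\infty=\|T_K(0)\|\le\frac C{\gamma\tau},\qquad \|T_K(i\omega)\|^2\le\tfrac23\|T_K(0)\|^2\quad(|\omega|\ge\tau).$$

Now fix $\gamma\ge\gamma_0\ge2C/\tau_0$. By continuity, some $\tau\in[c/\gamma,\tau_0]$ gives $\|T_K(0)\|^2=1-k^{-2}$. This proves the first two claims.

For the third, let $w$ be a real unit vector maximizing $|T_K(0)w|$. In steady state, $k\sigma=\Gamma Dw/\gamma$. Thus $\frac12\le|z|\le C'(|x|+1/\gamma)$, with $C'$ independent of $\gamma$ and $k$. Taking $\gamma_0\ge4C'$ gives $|x|\ge1/(4C')$. ∎

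**Proof of Lemma 6.** Let $W(s)=I-L(sI-A_K)^{-1}G$. By (5), $W^*W=I-T_K^*T_K$ on the imaginary axis. Hence $W$ and $T_K$ are contractions in the closed right half-plane. Also,

$$\det W(s)=\frac{\det(sI-M_K)}{\det(sI-A_K)}.$$

Let $\lambda\ge\tau$. By Lemma 5, $|\det W(i\lambda)|\ge c$. Each eigenvalue $\zeta$ of the Hurwitz matrix $M_K$ satisfies $|i\lambda-\zeta|\le3|\lambda-\zeta|$. Each eigenvalue $\zeta$ of $A_K$ is real and negative, so $|\lambda-\zeta|\le\sqrt2\,|i\lambda-\zeta|$. It follows that

$$|\det W(\lambda)|\ge(3\sqrt2)^{-n}|\det W(i\lambda)|\ge c.$$

Since $\|W(\lambda)\|\le1$, we conclude that $\|W(\lambda)^{-1}\|\le C$.

Now let $x$ be one of the basis vectors of Lemma 5, with $A_Kx=-\lambda x$. Equation (2) gives

$$Px=(\lambda I-A_K^\top)^{-1}(C_K^\top C_Kx+L^\top Lx).$$

Multiplying by $G^\top$ yields $W(\lambda)^\top Lx=T_K(\lambda)^\top C_Kx$. Hence $|Lx|\le C|C_Kx|$, and

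$$2\lambda\,x^\top Px=|C_Kx|^2+|Lx|^2\le C|C_Kx|^2.$$

If $x\in\ker\Gamma$, then $|C_Kx|\le C$ and $\lambda\ge c$. Otherwise $|C_Kx|\le Ck$ and $\lambda=k$. In both cases $x^\top Px\le Ck$. Since $P\succ0$ and the basis is uniformly well conditioned, $\|P\|\le Ck$. ∎
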